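# Optimal Inference for FROC-type Curves and Summary Indices under Arbitrary Subject Effects

Claude

*Autonomous unpublished manuscript*

**Summary.** In a free-response study a reader may score several locations on one subject, and these scores can be dependent. Sun, Liu and Zhou (2025) proved asymptotic normality of the maximum likelihood estimator in a model with Poisson counts, independent scores and continuous parametric score distributions. We remove all three restrictions. One set of subject weights is used to estimate every curve and index, and the estimator has a Gaussian limit whenever the subjects are randomly sampled. In the original model, the weighted likelihood estimator has the same limit as the maximum likelihood estimator. In a model with completely unspecified subject effects, independent of the counts, we find the exact local asymptotic minimax risk for the area under the curve and related indices. Our estimator attains it at every distribution in the model, for continuous or ordinal scores, and strictly improves on the empirical estimator outside degenerate cases. Confidence intervals, simultaneous bands and joint confidence sets are derived.

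**Key words:** AFROC; Clustered data; FROC; Local asymptotic minimax; Random effects.

## 1. Introduction

Free-response studies assess how well a reader, or a piece of software, finds and locates lesions. Their results are reported in three forms. The first is a curve, such as the free-response receiver operating characteristic (FROC) curve or its alternative version (AFROC). The second is a summary index, usually an area under the curve (AUC). The third is the lesion localization fraction (LLF) at a prescribed false positive fraction (FPF).

Two approaches to inference are available. Sun, Liu and Zhou (2025), hereafter SLZ, work in the initial-detection-and-candidate-analysis (IDCA) model of Edwards et al. (2002). Their Theorem 1 gives the normal limit of the maximum likelihood estimator (MLE), and all three forms are then handled by the delta method. They list random effects, ordinal scores and nonparametric theory as open directions. Section 4 shows that their AUC estimator is in general inconsistent when random effects are present.

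The other approach is empirical (Bandos et al., 2009). Its large-sample theory under within-subject dependence is known from the study of clustered ROC data (Obuchowski, 1997; Li and Zhou, 2008; Tang et al., 2012). It does not exploit the structure of a random effect model. Part of that structure is used by optimal cluster weights (Wu and Wang, 2011) and by likelihood methods for exchangeable binary responses with unequal cluster sizes (Stefanescu and Turnbull, 2003). We know of no efficiency bound, and no efficient estimator, for free-response data with unspecified subject effects.

This article supplies both, and has three main conclusions. First, Theorem 1 is a functional limit theorem that needs none of the distributional assumptions of SLZ, and Corollary 1 recovers their limit as a special case. Second, Theorem 2 shows that the estimator is optimal, including the constant, at every distribution of the random effect model, with or without Poisson counts. Third, we prove strict improvement over the empirical method, compute the cost of dropping independence, and show that the improvement is lost if the subject effect may depend on the count.

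The weights are built from known ideas: calibration (Deville and Särndal, 1992), weighting under infinitely many estimated constraints (Peng and Schick, 2013; Wang and Peng, 2023), ridge regularization of such constraints (Carrasco and Florens, 2000; Oates, Girolami and Chopin, 2017), and pseudo-values for U-statistics (Jing, Yuan and Zhou, 2009). The main new step is Lemma 2. It shows that a simple family of subsampling identities carries all the first-order information in the model, whatever the law of the subject effect.

Section 2 sets up the model and Section 3 states the main results. Section 4 compares efficiencies and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Notations and Model Assumptions

### 2.1 Notations

There are $K_1$ positive and $K_2$ negative subjects, and $N=K_1+K_2$. After a fixed increasing transformation, confidence scores lie in $(0,1]$. A missed lesion is given the score $0$.

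A positive subject has $t\ge1$ lesions with scores $Y_1,\dots,Y_t\in[0,1]$, and possibly some false positive marks. A negative subject has $m\ge0$ marks with scores $X_1,\dots,X_m$, and we put $X^{\max}=\max(0,X_1,\dots,X_m)$. The laws of the two kinds of record are $P_1$ and $P_2$. Write $Pf=\int f\,dP$ and define
$$f_{1,\zeta}=t^{-1}\sum_{s=1}^t1\{Y_s>\zeta\},\qquad f_{2,\zeta}=1\{X^{\max}>\zeta\}.$$
Then $LLF(\zeta)=P_1f_{1,\zeta}$ and $FPF(\zeta)=P_2f_{2,\zeta}$. The AFROC curve is $R(q)=LLF(\zeta_q)$, where $\zeta_q=\inf\{\zeta\ge 0:FPF(\zeta)\le q\}$.

We consider indices of the form
$$\Omega=\iint\kappa(z,z')\,dP_1(z)\,dP_2(z'),\tag{1}$$
where $\kappa$ is a bounded measurable function of the lesion scores in $z$ and the scores in $z'$. Examples are $LLF(\zeta)$, $FPF(\zeta)$ and the detection rate $p=LLF(0)$. The AUC corresponds to
$$\kappa=t^{-1}\sum_{s=1}^t\left[1\{Y_s>X^{\max}\}+\tfrac12 1\{Y_s=X^{\max}\}\right].$$
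Ties at $0$ account for the straight segment of the AFROC curve, so this agrees with the AUC of SLZ in their model.

Most arguments concern one group at a time. We then write $Z=(M;X_1,\dots,X_M)$ for a record, where $M$ is $t$ or $m$. Its law is $P$, the sample size is $n$, and the empirical law is $\mathbb P_n$. False positive marks on a positive subject are carried as an extra component of $Z$.

Let $\pi_k=P(M=k)$. All functions of scores are symmetric. For a function $h$ of $k$ scores and $l\ge k$, let $U_lh$ be the average of $h$ over the $k$-subsets of $l$ scores. Norms of real functions are $L^2(P)$ norms unless indicated.

### 2.2 Model Assumptions

**B1.** The two groups are independent random samples from $P_1$ and $P_2$, and $K_\nu/N\to\rho_\nu\in(0,1)$ for $\nu=1,2$.

**B2.** In each group, a subject carries an unobserved random probability distribution $F$, independent of $M$. Given $(F,M)$, the $M$ scores are independent with law $F$. The law $\Gamma$ of $F$ is unknown and arbitrary.

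**B3.** The count $m$ is Poisson with unknown mean $\lambda>0$.

B1 is assumed throughout, and suffices for the limit theorems. Efficiency is studied in two models: $\mathcal M_R$, defined by B2, and $\mathcal M_P$, defined by B2 and B3. Neither restricts the law of $t$ or the false positive marks on positive subjects.

Under B2, a set of $k$ scores has law $Q_k=E(F^{\otimes k})$. The subject effect may change the detection probability and the whole shape of the score distribution, and ties are allowed. The IDCA model is the part of $\mathcal M_P$ in which $F$ is nonrandom and parametric. We regard lesion counts as sampled, whereas SLZ condition on them.

## 3. Main Results

Under B2, $k$ scores selected at random from a subject with $l>k$ scores have law $Q_k$. Under B3, $(k+1)\pi_{k+1}\pi_l=(l+1)\pi_k\pi_{l+1}$. We weight the subjects so that these identities nearly hold in the sample.

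Let $\Phi_k$ be the feature map of the Gaussian kernel applied to $k$ sorted scores. Thus $\langle\Phi_k(x),\Phi_k(x')\rangle=\exp\{-\sum_r(x_{(r)}-x'_{(r)})^2\}$. For records $z,z'$ with counts $M,M'$, and for $1\le k<l$, put
$$H_{kl}(z,z')=1\{M=k,M'=l\}\{\Phi_k(z)-U_l\Phi_k(z')\}+1\{M'=k,M=l\}\{\Phi_k(z')-U_l\Phi_k(z)\}.$$
The estimator has a version for each model. In the version for $\mathcal M_P$, the negative group also uses
$$H'_{kl}=\frac{k+1}{l+1}I_{k+1,l}-I_{k,l+1},\qquad 0\le k<l,$$
where $I_{a,b}=1\{M=a,M'=b\}+1\{M=b,M'=a\}$.

Let $H$ be the vector of all components in use. It is a symmetric kernel with values in a separable Hilbert space. At most one $H_{kl}$ and two $H'_{kl}$ are nonzero at any pair of records, and $\|H\|\le3$. In the corresponding model,
$$\iint H\,dP\,dP=0.\tag{2}$$

Define
$$\hat g_i=\frac1n\sum_jH(Z_i,Z_j),\quad \bar g=\frac1n\sum_i\hat g_i,\quad c_i=\hat g_i-\bar g,\quad\hat\Sigma=\frac1n\sum_ic_i\otimes c_i.$$
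Choose $\epsilon=\epsilon_n\in[n^{-1/3},1]$ with $\epsilon\to0$ and $n\epsilon^3\to\infty$. The weights and the estimator are
$$w_i=\frac1n\left\{1-\tfrac12\left\langle c_i,(\hat\Sigma+\epsilon)^{-1}\bar g\right\rangle\right\},\qquad\hat Pf=\sum_iw_if(Z_i).\tag{3}$$
The weights sum to one. They are computed from an $n\times n$ linear system in the inner products $\langle\hat g_i,\hat g_j\rangle$. Variances are estimated from the residuals
$$r_i(f)=f(Z_i)-\mathbb P_nf-\langle\hat\beta_f,c_i\rangle,\qquad\hat\beta_f=(\hat\Sigma+\epsilon)^{-1}\frac1n\sum_if(Z_i)c_i.$$

If some weight is negative, or if $\|\bar g\|>n^{-1/4}$, we *reset* by taking $w_i=1/n$ and $\hat\beta_f=0$. Thus $\hat P$ is always a probability measure, and the estimated curves are monotone.

### 3.1 Asymptotic Property of the Estimator

When (2) holds, put $g(z)=\int H(z,z')\,dP(z')$ and let $\mathcal C$ be the closure in $L^2(P)$ of the functions $\langle\beta,g\rangle$. Otherwise put $\mathcal C=\{0\}$. Let $\Pi$ be the orthogonal projection on $\mathcal C$, and define
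$$\psi f=f-Pf-\Pi f.$$
Lemma 1 describes $\mathcal C$ explicitly under B2. When (2) holds, we also write $\psi_\epsilon f=f-Pf-\langle\beta_f,g\rangle$, where $\beta_f$ minimizes
$$\|f-Pf-\langle\beta,g\rangle\|^2+\epsilon\|\beta\|^2.\tag{4}$$

Call a class $\mathcal F$ *admissible* if it is pointwise measurable, has an envelope $\bar f\in L^2(P)$, and can be covered by $(a_0/\delta)^v$ balls of $L^2(Q)$-radius $\delta\|\bar f\|_Q$, for all $\delta\in(0,1)$ and all finitely supported $Q$. Finite classes are admissible. So are $\{f_{1,\zeta}\}$ and $\{f_{2,\zeta}\}$, since they are monotone and right-continuous in $\zeta$. The same holds for the numbers of false positive marks above $\zeta$, which give the FROC abscissa, if the counts have finite variance.

**Theorem 1.** *Let $P$ be any law and let $\mathcal F$ be admissible.*

*(a) For every $f\in L^2(P)$, $\hat Pf-Pf=\mathbb P_n\psi f+o_p(n^{-1/2})$. The process $\sqrt n(\hat P-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process $W$ with covariance $P(\psi f\,\psi f')$. In particular,*
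$$\operatorname{var}W(f)=\operatorname{var}_Pf-\|\Pi f\|^2.$$

*(b) The quantity $n^{-1}\sum_ir_i(f)r_i(f')$ is consistent for this covariance. If $\xi_i$ are independent standard normal variables, then $W^*(f)=n^{-1/2}\sum_i\xi_ir_i(f)$ converges weakly to $W$ given the data, in probability.*

*(c) If (2) holds and $\bar f=1$, then for every $n$,*
$$E\sup_{f\in\mathcal F}\left|\hat Pf-Pf-\mathbb P_n\psi_\epsilon f\right|^2\le\frac{C}{n^2\epsilon^3},$$
*where $C$ depends only on $a_0$ and $v$.*

To relate this to Theorem 1 of SLZ, let $\gamma$ be $(p,\theta_1)$ or $(\lambda,\theta_2)$, according to the group. Here $\theta_1$ and $\theta_2$ index the true and false positive score distributions, whose information matrices are $I_g$ and $I_f$. Let $u_\gamma$ be the gradient of one subject's IDCA log-likelihood.

**Corollary 1.** *Suppose $Pu_{\gamma_0}=0$ and $P|u_{\gamma_0}|^2<\infty$. Suppose that, near $\gamma_0$, $u_\gamma$ has a continuous derivative $\dot u_\gamma$ with an integrable envelope, and that $\mathcal J=-P\dot u_{\gamma_0}$ is nonsingular. Then, with probability tending to one, $\hat Pu_\gamma=0$ has a root satisfying*
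$$\hat\gamma-\gamma_0=\mathcal J^{-1}\mathbb P_n\psi u_{\gamma_0}+o_p(n^{-1/2}).$$
*Its asymptotic covariance matrix is no larger than that of the MLE, whether or not the IDCA model holds. If the assumptions of SLZ also hold, the two estimators are asymptotically equivalent. With $c=\rho_1E(t)/\rho_2$, we then have*
$$\sqrt{K_2}\,(\hat\lambda-\lambda,\ \hat p-p,\ \hat\theta_2-\theta_2,\ \hat\theta_1-\theta_1)\xrightarrow{d}N\!\left(0,\operatorname{diag}\left\{\lambda,\frac{p(1-p)}c,\frac{I_f^{-1}}\lambda,\frac{I_g^{-1}}{cp}\right\}\right).$$

The last display is the conclusion of their theorem.

### 3.2 Optimality and the Confidence Interval for the AUC

For an index (1), put $\hat\Omega=\iint\kappa\,d\hat P_1d\hat P_2$. Let $f_1=\int\kappa(\cdot,z')\,dP_2(z')$ and $f_2=\int\kappa(z,\cdot)\,dP_1(z)$. Define $\hat f_1,\hat f_2$ in the same way from the unweighted empirical laws. Writing $\mathbf P=(P_1,P_2)$, set
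$$\sigma^2(\mathbf P)=\sum_{\nu=1}^2\rho_\nu^{-1}\|\psi f_\nu\|^2,\qquad\hat\sigma^2=\sum_{\nu=1}^2\frac N{K_\nu^2}\sum_{i=1}^{K_\nu}r_i(\hat f_\nu)^2,$$
where each term is computed within its own group.

**Theorem 2.** *(a) For every $\mathbf P$, $\sqrt N(\hat\Omega-\Omega)\to N(0,\sigma^2(\mathbf P))$ in distribution, and $\hat\sigma^2\to\sigma^2(\mathbf P)$ in probability.*

*Now let $\mathcal M$ be $\mathcal M_R$ or $\mathcal M_P$, and use the corresponding version of the estimator.*

*(b) Fix any $\mathbf P\in\mathcal M$. Let $\mathcal B_\delta$ consist of the $\mathbf P'\in\mathcal M$ whose components are within total variation distance $\delta$ of those of $\mathbf P$. Then*
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sup_{\mathbf P'\in\mathcal B_\delta}NE_{\mathbf P'}\{\hat\Omega-\Omega(\mathbf P')\}^2
=\lim_{\delta\downarrow0}\liminf_{N\to\infty}\inf_T\sup_{\mathbf P'\in\mathcal B_\delta}NE_{\mathbf P'}\{T-\Omega(\mathbf P')\}^2=\sigma^2(\mathbf P),$$
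*where the infimum is over all estimators $T$.*

*(c) Let $z_{1-\alpha/2}$ be the standard normal quantile. For each $\sigma_0>0$, the coverage of $\hat\Omega\pm z_{1-\alpha/2}\hat\sigma/\sqrt N$ tends to $1-\alpha$, uniformly over $\{\mathbf P\in\mathcal M:\sigma(\mathbf P)\ge\sigma_0\}$.*

No smoothness or moment condition appears, and $\Gamma$ need not be identifiable. The theorem covers ordinal scores, and also the boundary case in which there is no subject effect.

### 3.3 The Confidence Band for the LLF at a Fixed FPF

Let $\hat\zeta_q$ and $\hat R(q)$ be computed from $\hat P_1$ and $\hat P_2$. Let $\hat R'$ be the symmetric difference quotient of $\hat R$ with step $N^{-1/4}$. With independent multipliers in the two groups, put
$$V^*(q)=(N/K_1)^{1/2}W_1^*(f_{1,\hat\zeta_q})-(N/K_2)^{1/2}\hat R'(q)W_2^*(f_{2,\hat\zeta_q}).$$

**Theorem 3.** *Suppose $LLF$ and $FPF$ are continuously differentiable on an open interval $I\subset(0,1)$, with $FPF'<0$ there, and let $[q_1,q_2]\subset FPF(I)$. Then $\sqrt N(\hat R-R)$ converges weakly in $\ell^\infty[q_1,q_2]$ to*
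$$V(q)=\rho_1^{-1/2}W_1(f_{1,\zeta_q})-\rho_2^{-1/2}R'(q)W_2(f_{2,\zeta_q}),$$
*where $W_1,W_2$ are the independent limits from Theorem 1. Let $\hat c$ be the conditional $1-\alpha$ quantile of $\sup_{[q_1,q_2]}|V^*|$. If $V$ is not identically zero, the band $\hat R\pm\hat c/\sqrt N$ has simultaneous coverage tending to $1-\alpha$.*

Taking $q_1=q_2$ gives a pointwise interval. The variance of $V(q)$ is the constant of Theorem 2 for the linearized index, with $\kappa=f_{1,\zeta_q}-R'(q)f_{2,\zeta_q}$.

### 3.4 The Confidence Sets for Multiple Indices

Consider $d$ indices, each either of the form (1) or the mean of a square-integrable quantity in one group. An example of the second kind is the mean number of false positive marks on positive subjects. The linear expansions behind Theorems 1 and 2 hold jointly. Replacing squares by cross-products in $\hat\sigma^2$ gives a consistent estimator $\hat S$ of the limiting covariance matrix. When that matrix is nonsingular,
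$$\{x:N(\hat{\boldsymbol\Omega}-x)^T\hat S^{-1}(\hat{\boldsymbol\Omega}-x)\le\chi^2_{d,1-\alpha}\}$$
has asymptotic coverage $1-\alpha$.

## 4. Efficiency Comparison

### 4.1 Comparison with the IDCA and Empirical Estimators

In $\mathcal M_P$, let $S(\zeta)=F((\zeta,1])$ for a negative subject. By Jensen's inequality,
$$FPF(\zeta)=1-Ee^{-\lambda S(\zeta)}\le1-e^{-\lambda ES(\zeta)},$$
with equality only if $S(\zeta)$ is nonrandom. The IDCA formula estimates the right side, even when the marginal score family is correct.

In the normal random effect design simulated by SLZ, the inequality is strict at every interior threshold. Their AUC estimator therefore has a negative asymptotic bias. The bias has little effect at their sample sizes, but the coverage of their interval tends to zero as $N\to\infty$.

The empirical method is consistent, but is not efficient.

**Proposition 1.** *Let $\mathbf P$ belong to the model for which the estimator is constructed.*

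*(a) In the negative group, let $f=u(X^{\max})$ with $u$ bounded and monotone. In $\mathcal M_P$, $\|\psi f\|^2<\operatorname{var}f$ whenever $\operatorname{var}f>0$. In $\mathcal M_R$, the same strict inequality holds if $m$ takes at least two positive values and $Q_2\{u(X_1)\ne u(X_2)\}>0$.*

*(b) In the positive group, let $f=t^{-1}\sum_su(Y_s)$ with $u$ bounded. If $a\ge0$, $Ea(t)=1$ and $Ea(t)^2<\infty$, then $\sum_ia(t_i)f(Z_i)/\sum_ia(t_i)$ has asymptotic variance at least $\|\psi f\|^2$.*

The linear terms of the AUC and of $R(q)$ have these two forms. Under the conditions in (a), our estimator is therefore strictly more precise than the empirical one. This holds however the positive subjects are weighted by lesion count, including the usual pooling of lesions, where $a(t)\propto t$.

### 4.2 The Cost of Dropping Independence

**Proposition 2.** *Suppose B2 and B3 hold with nonrandom $F$ in the negative group, and let $s=F((\zeta,1])>0$. For the versions designed for $\mathcal M_P$ and $\mathcal M_R$, the asymptotic variances of $\sqrt{K_2}\{\widehat{FPF}(\zeta)-FPF(\zeta)\}$ are*
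$$v_P=e^{-2\lambda s}\{\lambda s^2+e^{\lambda s(1-s)}-1\},\qquad v_R=e^{-2\lambda s}\{e^{\lambda s^2}+e^{\lambda s(1-s)}-2\}.$$

The empirical variance is $v_E=e^{-2\lambda s}(e^{\lambda s}-1)$. A benchmark that relies on independence is $1-e^{-\bar m(\zeta)}$, where $\bar m(\zeta)$ is the average number of marks above $\zeta$. This is the transformation used by Popescu (2011), and its variance is $v_0=e^{-2\lambda s}\lambda s$.

Apply $e^y-1-y\le y^2/\{2(1-y/3)\}$ with $y=\lambda s(1-s)\le\lambda/4$, and use $s(1-s)^2\le4/27$. For $\lambda<12$ this gives, at every threshold,
$$\frac{v_P}{v_0}\le1+\frac{8\lambda}{9(12-\lambda)}.$$
At $\lambda=1$, protection against every subject effect allowed by B2 costs at most 8.1% in variance. The empirical estimator pays up to 72%.

*Table 1. Asymptotic variances relative to $v_0$ at $\lambda=1$, calculated from the formulas above.*

| $s$ | 0.25 | 0.50 | 0.75 | 1 |
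|---|---|---|---|---|
| Empirical | 1.136 | 1.297 | 1.489 | 1.718 |
| Proposed, $\mathcal M_R$ | 1.083 | 1.136 | 1.282 | 1.718 |
| Proposed, $\mathcal M_P$ | 1.075 | 1.068 | 1.025 | 1.000 |

### 4.3 Informative Counts

The independence of $F$ and $M$ in B2 is a noninformative cluster size condition (see Nevalainen, Datta and Oja, 2014). Removing it from $\mathcal M_R$ removes the possibility of improvement.

**Proposition 3.** *Enlarge $\mathcal M_R$ by letting the law of $F$ depend arbitrarily on $M$. At every law in this model, the local minimax risk defined in Theorem 2(b) is $\sum_\nu\rho_\nu^{-1}\operatorname{var}f_\nu$, and it is attained by equal weights.*

## 5. Discussion

A single weighting of subjects extends the inference of SLZ to dependent, nonparametric and ordinal scores. For the AUC and the other indices (1), it is optimal throughout both random effect models.

Several limitations remain. The fitted curves are step functions. If a parametric IDCA model is exactly right, its plug-in AUC can be more precise than ours. Outside the two models, validity is proved for each fixed law and not uniformly, because small violations of (2) need not trigger the reset. Finally, all comparisons here are theoretical. We report no simulation or data analysis, and the choice of $\epsilon$ in small studies remains to be examined.

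## Appendix A. Proofs of Theorem 1 and Corollary 1

VW refers to van der Vaart and Wellner (1996). Write $T=O_*(a_n)$ if $(E|T|^r)^{1/r}\le C_ra_n$ for every $r$, with $C_r$ free of $n$ and $P$. An average of independent, centered, uniformly bounded Hilbert-valued variables has norm $O_*(n^{-1/2})$. This follows from its second moment and the bounded differences inequality.

Conditioning on $Z_i$ shows that $\hat g_i-\int H(Z_i,\cdot)\,dP$ has norm $O_*(n^{-1/2})$. Hence $\bar g\to\iint H\,dP\,dP$ in probability. If (2) fails, the reset occurs with probability tending to one. Parts (a) and (b) are then the Donsker and multiplier theorems (VW, Theorems 2.5.2 and 2.9.6). From now on assume (2), so that $Pg=0$ and $\|g(z)\|\le3$.

**Step 1: basic bounds.** Put $\Sigma=P(g\otimes g)$ and $\Delta^2=n^{-1}\sum_i\|c_i-g(Z_i)\|^2$. We have $\|\hat\Sigma-\Sigma\|\le9\Delta+\|(\mathbb P_n-P)(g\otimes g)\|_{HS}$. The preceding facts therefore give
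$$\|\bar g\|+\Delta+\|\hat\Sigma-\Sigma\|=O_*(n^{-1/2}).\tag{5}$$

The difference $\bar g-2\mathbb P_ng$ is the V-statistic with bounded degenerate kernel $H(z,z')-g(z)-g(z')$. Its terms for distinct unordered pairs are orthogonal, and its diagonal is $O(n^{-1})$. Thus
$$E\|\bar g-2\mathbb P_ng\|^2\le Cn^{-2}.\tag{6}$$

Formula (3) gives
$$\max_i|nw_i-1|\le\frac{3\|\bar g\|}\epsilon,\qquad\omega^2:=\frac1n\sum_i(nw_i-1)^2\le\frac{\|\bar g\|^2}{4\epsilon}.\tag{7}$$
A reset therefore requires $\|\bar g\|>n^{-1/3}/3$. By (5) with $r=12$, this has probability at most $Cn^{-2}$.

**Step 2: the coefficients.** Let $D=\sup_{\mathcal F}\|(\mathbb P_n-P)(fg)\|$. By Gaussian symmetrization,
$$ED\le\frac CnE\sup_{f\in\mathcal F,\ \|\beta\|\le1}\sum_i\xi_if(Z_i)\langle\beta,g(Z_i)\rangle.$$
On this index set,
$$\{f\langle\beta,g\rangle-f'\langle\beta',g\rangle\}^2\le18(f-f')^2+2\bar f^2\langle\beta-\beta',g\rangle^2.$$
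Given the data, the Sudakov–Fernique inequality bounds the expected supremum by
$$\sqrt{18}\,E_\xi\sup_f\sum_i\xi_if(Z_i)+\sqrt2\,E_\xi\Big\|\sum_i\xi_i\bar f(Z_i)g(Z_i)\Big\|.$$
Both terms are at most $C(n\mathbb P_n\bar f^2)^{1/2}$, the first by Dudley's entropy bound. Hence $ED\le C\|\bar f\|n^{-1/2}$. If $\bar f=1$, bounded differences gives $D=O_*(n^{-1/2})$.

From (4), $\beta_f=(\Sigma+\epsilon)^{-1}P(fg)$ and $\|\beta_f\|\le\|f\|/\sqrt\epsilon$. In the absence of a reset,
$$\hat\beta_f-\beta_f=(\hat\Sigma+\epsilon)^{-1}\Big\{\frac1n\sum_if(Z_i)c_i-P(fg)-(\hat\Sigma-\Sigma)\beta_f\Big\}.$$
Therefore
$$\sup_{\mathcal F}\|\hat\beta_f-\beta_f\|\le\epsilon^{-1}\left\{(\mathbb P_n\bar f^2)^{1/2}\Delta+D+\epsilon^{-1/2}\|\bar f\|\,\|\hat\Sigma-\Sigma\|\right\}.\tag{8}$$
The right side is $O_p(n^{-1/2}\epsilon^{-3/2})$, and is $O_*$ of the same order if $\bar f=1$.

**Step 3: the remainder.** In the absence of a reset, $\hat Pf=\mathbb P_nf-\langle\hat\beta_f,\bar g\rangle/2$. Thus
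$$\hat Pf-Pf-\mathbb P_n\psi_\epsilon f=\tfrac12\langle\beta_f-\hat\beta_f,\bar g\rangle+\tfrac12\langle\beta_f,2\mathbb P_ng-\bar g\rangle.$$
By (5), (6) and (8), this is $O_p(n^{-1}\epsilon^{-3/2})=o_p(n^{-1/2})$, uniformly over $\mathcal F$. If $\bar f=1$, the Cauchy–Schwarz inequality gives the same order in $L^2$. After a reset the left side is at most $3/\sqrt\epsilon$ in absolute value, which contributes at most $C/(n^2\epsilon)$ to the second moment. This proves (c).

**Step 4: weak convergence.** Let $B\beta=\langle\beta,g\rangle$, an operator into $L^2(P)$. Then
$$\Pi_\epsilon f:=\langle\beta_f,g\rangle=BB^*(BB^*+\epsilon)^{-1}f.$$
By the spectral theorem, $\Pi_\epsilon$ is a contraction and $\Pi_\epsilon f\to\Pi f$ in $L^2(P)$. This gives the expansion in (a) and finite-dimensional convergence.

For equicontinuity, let $h=\Pi_\epsilon(f-f')$. Then $Ph=0$, $\|h\|\le\|f-f'\|$ and $\|h\|_\infty\le3\|f-f'\|/\sqrt\epsilon$. Since $n\epsilon\ge1$, Bernstein's inequality gives
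$$\Pr\{|\sqrt n\,\mathbb P_nh|>x\|f-f'\|\}\le2\exp\{-x^2/(2+2x)\}.$$
The increments of $\sqrt n\,\mathbb P_n\Pi_\epsilon f$ are thus subexponential in the $L^2(P)$ metric, uniformly in $n$. The logarithm of the covering number of $\mathcal F$ is integrable, so chaining gives asymptotic equicontinuity (VW, Theorem 2.2.4). The process $\sqrt n(\mathbb P_n-P)f$ is asymptotically equicontinuous because $\mathcal F$ is Donsker. This proves (a).

**Step 5: residuals.** In the absence of a reset,
$$\Big[\frac1n\sum_i\{r_i(f)-\psi_\epsilon f(Z_i)\}^2\Big]^{1/2}\le|(\mathbb P_n-P)f|+6\|\hat\beta_f-\beta_f\|+\|\beta_f\|\Delta=o_p(1).\tag{9}$$
Also $E\,\mathbb P_n(\psi_\epsilon f-\psi f)^2\to0$. The law of large numbers now gives consistency of the covariances, and hence conditional finite-dimensional convergence of $W^*$.

Taking ridge residuals is a linear contraction, so with or without a reset,
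$$\frac1n\sum_i\{r_i(f)-r_i(f')\}^2\le\mathbb P_n(f-f')^2.\tag{10}$$
The class $\{(f-f')^2\}$ is Glivenko–Cantelli. Dudley's bound and (10) therefore give conditional asymptotic equicontinuity of $W^*$. This proves (b). ∎

**Proof of Corollary 1.** By (7), or by the reset if (2) fails, $\max_i|nw_i-1|=o_p(1)$. Hence $\hat Ph\to Ph$ in probability for each integrable $h$. Apply this to $\dot u_{\gamma_0}$ and to $\sup_{|\gamma-\gamma_0|\le\delta}|\dot u_\gamma-\dot u_{\gamma_0}|$.

For small $\delta$, with probability tending to one, $\gamma\mapsto\gamma+\mathcal J^{-1}\hat Pu_\gamma$ is then a contraction of the $\delta$-ball into itself, with constant $1/2$. Its fixed point satisfies $|\hat\gamma-\gamma_0|\le2|\mathcal J^{-1}\hat Pu_{\gamma_0}|=O_p(n^{-1/2})$. Taylor expansion and Theorem 1(a) give the stated expansion. The consistent likelihood root has the same expansion without $\psi$, so the covariance ordering follows by orthogonal projection.

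In the IDCA model, each coordinate of $u_{\gamma_0}$ is either $m/\lambda-1$ or $\sum_rb(X_r)$ with $Fb=0$. The first is orthogonal to $\mathcal C$ by Lemma 1 below. The second has conditional mean zero given $M$. It is also orthogonal to the functions (11), because independence gives $E\{h(X_1,\dots,X_k)b(X_r)\}=0$ for $r>k$. Thus $\psi u_{\gamma_0}=u_{\gamma_0}$.

Finally, $\mathcal J=\operatorname{cov}(u_{\gamma_0})$. This matrix is $E(t)\operatorname{diag}\{1/(p(1-p)),pI_g\}$ in the positive group and $\operatorname{diag}(1/\lambda,\lambda I_f)$ in the negative group, which gives the last display. ∎

## Appendix B. The Information in the Random Effect Model

Assume B2. Counts are restricted to the support of $\pi$. Let $\mathcal S$ be the closed span of the functions
$$c_{k,l,h}=\pi_l1\{M=k\}h-\pi_k1\{M=l\}U_lh,\tag{11}$$
where $1\le k<l$, $h\in L^2(Q_k)$ and $Q_kh=0$. These functions have conditional mean zero given $M$.

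**Lemma 1.** *If only the components $H_{kl}$ are used, then $\mathcal C=\mathcal S$. If the $H'_{kl}$ are also used and B3 holds, then*
$$\mathcal C=\mathcal S\oplus\{a(M)\in L^2(P):a(M)\perp1,\ a(M)\perp M\}.$$

*Proof.* The $(k,l)$ component of $g$, paired with $\beta$, is (11) with $h=\langle\beta,\Phi_k-Q_k\Phi_k\rangle$. The reproducing kernel space of the Gaussian kernel is dense in $C([0,1]^k)$ (Steinwart, 2001). These $h$ are therefore dense among the centered symmetric functions in $L^2(Q_k)$. Since $U_l$ is a contraction from $L^2(Q_k)$ to $L^2(Q_l)$, the first claim follows.

Let $g'_{kl}$ be the component of $g$ arising from $H'_{kl}$. It is a function of $M$. Using $(k+1)\pi_{k+1}=\lambda\pi_k$, we find
$$P\{a(M)g'_{kl}\}=\frac{\lambda\pi_k\pi_l}{l+1}\{a(k+1)-a(k)-a(l+1)+a(l)\}.$$
These quantities all vanish exactly when $a$ is affine. ∎

We next show that perturbations within the model generate every direction not excluded by (11). For a Borel function $\phi$ with $|\phi|\le1/2$, define
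$$F^\phi(dx)=\{1+\phi(x)-F\phi\}F(dx).$$
For a measurable set $A$ with $\Gamma(A)>0$, replace $Q_k$ by $E\{(F^\phi)^{\otimes k}\mid F\in A\}$ and leave $\pi$ unchanged. The new law satisfies B2. Its density $L$ with respect to $P$ is at most $2^M/\Gamma(A)$. Let $\mathcal T$ be the set of all the functions $L-1$ obtained in this way.

**Lemma 2.** *Let $\pi$ be Poisson or finitely supported. The space of square-integrable functions $f(M;X_1,\dots,X_M)$ with $E(f\mid M)=0$ is the orthogonal sum of $\mathcal S$ and the closed span of $\mathcal T$.*

*Proof.* Each $L-1$ is square-integrable and has conditional mean zero. Each function (11) has mean zero under the perturbed law, because that law satisfies B2 with the same $\pi$. Thus $\mathcal T\perp\mathcal S$. It remains to take $f\perp\mathcal T$ with $E(f\mid M)=0$ and show that $f\in\mathcal S$. Write $f_k$ for its restriction to $\{M=k\}$.

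Since $A$ is arbitrary, for each $\phi$ we have
$$\sum_k\pi_k(F^\phi)^{\otimes k}f_k=0\quad\text{for }\Gamma\text{-almost every }F.\tag{12}$$
Use the countable family $\phi=\tau\chi$, where $\chi$ is a polynomial with rational coefficients, $\tau$ is rational, and $|\tau|\|\chi\|_\infty\le1/2$. Fix an $F$ for which (12) holds throughout this family and $\sum_k\pi_k\|f_k\|_F^2<\infty$. Almost every $F$ qualifies. Here $\|\cdot\|_F$ denotes the $L^2$ norm under the appropriate power of $F$.

The Hoeffding decomposition under $F$ is
$$f_k=\sum_{d=0}^kU_ku_{k,d},\qquad\|f_k\|_F^2=\sum_{d=0}^k\binom kd^{-1}\|u_{k,d}\|_F^2,$$
where $u_{k,d}$ is symmetric and integrates to zero in each of its $d$ arguments. By the Cauchy–Schwarz inequality,
$$\sum_k\pi_k\sum_d\|u_{k,d}\|_F\le\sum_k\pi_k2^{k/2}\|f_k\|_F<\infty.$$
We may therefore rearrange (12) as
$$\sum_{d\ge0}\tau^d\Big\langle\sum_{k\ge d}\pi_ku_{k,d},\ \chi^{\otimes d}\Big\rangle_F=0.$$
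This power series vanishes at all small rational $\tau$, so its coefficients vanish. By polarization and density of the polynomials, the $\chi^{\otimes d}$ span a dense subspace of the symmetric functions in $L^2(F^{\otimes d})$. Hence
$$\sum_{k\ge d}\pi_ku_{k,d}=0\quad\text{for every }d.\tag{13}$$

The kernels $u_{k,d}$ depend on $F$, but we need approximations to $f$ that do not. For $J$ in the support of $\pi$, put
$$f^J=\pi_J^{-1}\sum_{1\le k<J}c_{k,J,f_k}\in\mathcal S.$$
Since $f=0$ on $\{M=0\}$,
$$f-f^J=f1\{M>J\}+\pi_J^{-1}1\{M=J\}G_J,\qquad G_J=\sum_{k\le J}\pi_kU_Jf_k.$$
By (13), under $F^{\otimes J}$,
$$G_J=-\sum_{d\le J}U_J\Big(\sum_{k>J}\pi_ku_{k,d}\Big).$$
If the support is finite, take $J$ to be its largest point. Then $G_J=0$ for almost every $F$, so $f=f^J\in\mathcal S$.

In the Poisson case, use $\binom kd/\binom Jd\le\binom kJ$ for $d\le J<k$, and $\sum_{k\ge J}\pi_k\binom kJ=e^\lambda\pi_J$. Orthogonality and the Cauchy–Schwarz inequality give
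$$\|G_J\|_F^2\le\sum_{d\le J}\Big\{\sum_{k>J}\pi_k\frac{\binom kd}{\binom Jd}\Big\}\Big\{\sum_{k>J}\pi_k\frac{\|u_{k,d}\|_F^2}{\binom kd}\Big\}\le e^\lambda\pi_J\sum_{k>J}\pi_k\|f_k\|_F^2.$$
The constant is free of $F$. Integrating over $\Gamma$ yields
$$\|f-f^J\|^2\le(1+e^\lambda)P(f^21\{M>J\})\to0.$$
Thus $f\in\mathcal S$. ∎

## Appendix C. Proof of Theorem 2

Scale $\kappa$ so that $|\kappa|\le1$. In the error bounds below, $\epsilon$ is the smaller of the two ridge parameters.

**Expansion and part (a).** We have
$$\hat\Omega-\Omega=\sum_\nu(\hat P_\nu-P_\nu)f_\nu+\iint\kappa\,d(\hat P_1-P_1)\,d(\hat P_2-P_2).$$
Let $\mathbb P_\nu$ be the empirical law of group $\nu$. Writing $\hat P_\nu-P_\nu=(\hat P_\nu-\mathbb P_\nu)+(\mathbb P_\nu-P_\nu)$ splits the last integral into four terms.

- The purely empirical term is a degenerate two-sample statistic, with second moment at most $1/(K_1K_2)$.
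- The term containing both weight corrections is at most $\omega_1\omega_2$ in absolute value.
- The two mixed terms have second moments at most $\omega_1^2/K_2$ given the first sample, and $\omega_2^2/K_1$ given the second. This follows from the Cauchy–Schwarz inequality.

By (5) and (7), or by the reset if (2) fails, the integral is $O_p\{(N\epsilon)^{-1}\}=o_p(N^{-1/2})$. Theorem 1(a) now gives the normal limit. Also $E\,\mathbb P_\nu(\hat f_\nu-f_\nu)^2\le C/N$. Thus (10) and Theorem 1(b) give consistency of $\hat\sigma^2$.

Within $\mathcal M$, the same bounds and Theorem 1(c) give
$$\sup_{\mathcal M}E\Big(\hat\Omega-\Omega-\sum_\nu\mathbb P_\nu\psi_\epsilon f_\nu\Big)^2\le\frac C{N^2\epsilon^3}=o(N^{-1}),\tag{14}$$
where $\psi_\epsilon$ uses each group's own ridge parameter.

**Part (c).** Since $\psi_\epsilon f_\nu-\psi f_\nu\in\mathcal C$, we have $\|\psi f_\nu\|\le\|\psi_\epsilon f_\nu\|\le1$. Also $\|\psi_\epsilon f_\nu\|_\infty\le5/\sqrt\epsilon$. The Berry–Esseen error for the linear term in (14) is therefore $O\{\sigma_0^{-1}(N\epsilon)^{-1/2}\}$.

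The variance of $\mathbb P_\nu(\psi_\epsilon f_\nu)^2$ is $O\{(N\epsilon)^{-1}\}$, and (9) holds uniformly in the law for bounded $f$. Together with (10), this shows that
$$\hat\sigma^2-\sum_\nu(N/K_\nu)\|\psi_\epsilon f_\nu\|^2\to0$$
in probability, uniformly over $\mathcal M$. Part (c) follows.

**Upper bound in (b).** Mark quantities computed under $\mathbf P'$ with a prime. By (4) and (14), for any fixed $\beta_1,\beta_2$,
$$NE_{\mathbf P'}(\hat\Omega-\Omega')^2\le\sum_\nu\rho_\nu^{-1}P'_\nu\{f'_\nu-P'_\nu f'_\nu-\langle\beta_\nu,g'_\nu\rangle\}^2+o(1),$$
uniformly over $\mathcal M$. Because $\kappa$ and $H$ are bounded, the sum is continuous in $\mathbf P'$ for total variation. Let $N\to\infty$, then let $\delta\downarrow0$, and finally take the infimum over $\beta_1,\beta_2$. The result is $\sigma^2(\mathbf P)$.

**Lower bound in (b).** Assume $\sigma^2(\mathbf P)>0$. Suppose first that every count law left unrestricted by the model has finite support. By Lemmas 1 and 2, $\rho_\nu^{-1}\psi f_\nu$ is an $L^2$ limit of functions
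$$b_\nu=a(M)+\sum_je_j(L_j-1).$$
Here the sum is finite, $L_j-1\in\mathcal T$, and $a(M)$ is centered. When the model requires a Poisson count, $a(M)$ is a multiple of $M-\lambda$. Each $b_\nu$ is centered and orthogonal to $\mathcal C$.

The coefficients $e_j$ can be negative, so we first move slightly into the interior of the model. For small $\eta>0$ and $|\tau|\le\eta^2$, define a density with respect to $P_\nu$ by
$$p_{\eta,\tau}=\frac{e^{\tau a(M)}}{P_\nu e^{\tau a(M)}}\Big\{1+\sum_j(\eta+\tau e_j)(L_j-1)\Big\}.$$
The numbers $\eta+\tau e_j$ are positive and have sum at most $1/2$. The factor in braces thus replaces $\Gamma$ by a convex combination of mixing laws. The first factor changes only the count law, and keeps it Poisson when this is required. The resulting pair $\mathbf P_{\eta,\tau}$ therefore belongs to $\mathcal M$.

The density, its $\tau$-derivative and its score are bounded by $C^{M+1}$. Let $I_\nu(\tau)$ be the Fisher information for $\tau$. By dominated convergence, as $\eta\to0$ and uniformly in $|\tau|\le\eta^2$, we have $\mathbf P_{\eta,\tau}\to\mathbf P$ in total variation and
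$$I_\nu(\tau)\to\|b_\nu\|^2,\qquad\partial_\tau\Omega(\mathbf P_{\eta,\tau})\to\sum_\nu P_\nu(f_\nu b_\nu)=\sum_\nu P_\nu(b_\nu\,\psi f_\nu).$$

Take a smooth prior $\mu$ on $[-\eta^2,\eta^2]$ whose density vanishes at the endpoints and has finite information $I(\mu)$. The van Trees inequality (Gill and Levit, 1995) states that every estimator $T$ satisfies
$$\int E_{\eta,\tau}\{T-\Omega(\mathbf P_{\eta,\tau})\}^2d\mu(\tau)\ge\frac{\{\int\partial_\tau\Omega\,d\mu\}^2}{\sum_\nu K_\nu\int I_\nu\,d\mu+I(\mu)}.$$
Multiply by $N$, let $N\to\infty$, and then let $\eta\to0$. For every $\delta>0$, the limiting minimax risk over $\mathcal B_\delta$ is at least
$$\frac{\{\sum_\nu P_\nu(b_\nu\,\psi f_\nu)\}^2}{\sum_\nu\rho_\nu\|b_\nu\|^2}.$$
Letting $b_\nu\to\rho_\nu^{-1}\psi f_\nu$ gives $\sigma^2(\mathbf P)$.

For general counts, replace $P$ by $P^J=P(\cdot\mid M\le J)$ in each group with an unrestricted count law. The pair $\mathbf P^J$ lies in $\mathcal M$ and tends to $\mathbf P$ in total variation. By Lemma 1, $\mathcal C(P^J)\subset\mathcal C(P)$ when functions are extended by zero. Therefore
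$$\|\Pi_{P^J}f\|^2_{P^J}=\sup_{c\in\mathcal C(P^J)}\frac{\{P^J(fc)\}^2}{P^Jc^2}\le\frac{\|\Pi f\|^2}{P(M\le J)},$$
with $0/0=0$. The functions $f_\nu$ computed under $\mathbf P^J$ converge uniformly to those under $\mathbf P$, and their variances converge. Hence $\liminf_J\sigma^2(\mathbf P^J)\ge\sigma^2(\mathbf P)$. Every $\mathcal B_\delta$ contains a neighborhood of $\mathbf P^J$ for large $J$, so the lower bound holds at $\mathbf P$. ∎

## Appendix D. Proof of Theorem 3

Monotonicity gives $\|f_{\nu,\zeta}-f_{\nu,\zeta'}\|^2\le|P_\nu f_{\nu,\zeta}-P_\nu f_{\nu,\zeta'}|$. Thus $\zeta\mapsto W_\nu(f_{\nu,\zeta})$ has continuous paths on $I$.

Theorem 1 and Hadamard differentiability of the quantile map (VW, Lemma 3.9.23) give
$$\hat\zeta_q-\zeta_q=-\frac{(\hat P_2-P_2)f_{2,\zeta_q}}{FPF'(\zeta_q)}+o_p(N^{-1/2}),$$
uniformly on a compact interval slightly larger than $[q_1,q_2]$. Asymptotic equicontinuity and continuous differentiability of $LLF$ then give, on the same interval,
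$$\hat R(q)-R(q)=(\hat P_1-P_1)f_{1,\zeta_q}-R'(q)(\hat P_2-P_2)f_{2,\zeta_q}+o_p(N^{-1/2}).$$
This proves weak convergence.

It also gives $\sup|\hat R-R|=O_p(N^{-1/2})$, so $\hat R'$ is uniformly consistent on $[q_1,q_2]$. Theorem 1(b) and uniform consistency of $\hat\zeta_q$ show that $V^*$ converges conditionally to $V$. The supremum norm of a nonzero continuous centered Gaussian process has a continuous distribution function (Tsirelson, 1975). The coverage statement follows. ∎

## Appendix E. Proofs of the Propositions

**Proposition 1.** For (a), take $u$ nondecreasing and suppose $\Pi f=0$.

In $\mathcal M_P$, Lemma 1 shows that $E(f\mid M=k)$ is affine in $k$. It is bounded, so it equals its value $u(0)$ at $k=0$. Since $f\ge u(0)$, the function $f$ is almost surely constant.

In $\mathcal M_R$, take $1\le k<l$ in the support of $\pi$, and put $V_r=u(X_r)$ under $Q_l$. Orthogonality to (11) shows that
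$$E\Big(\max_{r\le l}V_r-\max_{r\le k}V_r\,\Big|\,X_1,\dots,X_k\Big)$$
is constant. This constant lies between $0$ and $\operatorname{ess\,sup}V_1-\max_{r\le k}V_r$ almost surely, so it is zero. Thus $V_{k+1}\le\max_{r\le k}V_r$ almost surely. Given $F$, the $V_r$ are independent and identically distributed, so their law must be degenerate. This contradicts $Q_2(V_1\ne V_2)>0$.

For (b), the influence function is $a(t)(f-Pf)$. Taking $h=U_k(u-Q_1u)$ in (11) shows that
$$(\pi_l1\{t=k\}-\pi_k1\{t=l\})(f-Pf)\in\mathcal C.$$
The first factors span a dense subspace of the centered square-integrable functions of $t$, and $f$ is bounded. Hence $\{a(t)-1\}(f-Pf)\in\mathcal C$. The influence function is therefore $\psi f$ plus an element of $\mathcal C$, and the claim follows by orthogonality. ∎

**Proposition 2.** Let $f=1\{X^{\max}\le\zeta\}$ and $\phi_0(x)=1\{x\le\zeta\}-\frac12$. Because $F$ is nonrandom, the elements of $\mathcal T$ are $L_\phi-1$ with $L_\phi=\prod_r\{1+\phi(X_r)-F\phi\}$. The Poisson identity $E\prod_rb(X_r)=\exp\{\lambda(Fb-1)\}$ gives
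$$P\{f(L_\phi-1)\}=e^{-\lambda s}\left[e^{\lambda\operatorname{cov}_F(\phi_0,\phi)}-1\right]=e^{-\lambda s}P\{(L_{\phi_0}-1)(L_\phi-1)\}.$$
The projection of $f$ on the closed span of $\mathcal T$ is thus $e^{-\lambda s}(L_{\phi_0}-1)$. Its squared norm is $e^{-2\lambda s}\{e^{\lambda s(1-s)}-1\}$.

Next, $E(f\mid M)=(1-s)^M$ has variance $e^{-2\lambda s}(e^{\lambda s^2}-1)$. Its projection on $M-\lambda$ has variance $e^{-2\lambda s}\lambda s^2$. By Lemmas 1 and 2, adding these two count contributions to the squared norm above gives $v_R$ and $v_P$, respectively. ∎

**Proposition 3.** For finitely supported $\pi$, the perturbations in Appendix B may now be applied to one value of $M$ at a time. Equation (13) becomes $u_{k,d}=0$ for all $k,d$. These perturbations therefore span a dense subspace of all functions of the scores with conditional mean zero. The lower bound in Appendix C, including the truncation step, now applies with $\mathcal C=\{0\}$. For equal weights, the expansion there has $\omega_1=\omega_2=0$ and gives the matching upper bound. ∎

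## References

Bandos, A. I., Rockette, H. E., Song, T. and Gur, D. (2009). Area under the free-response ROC curve (FROC) and a related summary index. *Biometrics* 65, 247–256.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *JASA* 87, 376–382.

Edwards, D. C., Kupinski, M. A., Metz, C. E. and Nishikawa, R. M. (2002). Maximum likelihood fitting of FROC curves under an initial-detection-and-candidate-analysis model. *Medical Physics* 29, 2861–2870.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. *JASA* 104, 1224–1232.

Li, G. and Zhou, K. (2008). A unified approach to nonparametric comparison of receiver operating characteristic curves for longitudinal and clustered data. *JASA* 103, 705–713.

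Nevalainen, J., Datta, S. and Oja, H. (2014). Inference on the marginal distribution of clustered data with informative cluster size. *Statistical Papers* 55, 71–92.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *JRSS B* 79, 695–718.

Obuchowski, N. A. (1997). Nonparametric analysis of clustered ROC curve data. *Biometrics* 53, 567–578.

Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli* 19, 954–981.

Popescu, L. M. (2011). Nonparametric signal detectability evaluation using an exponential transformation of the FROC curve. *Medical Physics* 38, 5690–5702.

Stefanescu, C. and Turnbull, B. W. (2003). Likelihood inference for exchangeable binary data with varying cluster sizes. *Biometrics* 59, 18–24.

Steinwart, I. (2001). On the influence of the kernel on the consistency of support vector machines. *JMLR* 2, 67–93.

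Sun, J., Liu, K. and Zhou, X.-H. (2025). A unified inference method for FROC-type curves and related summary indices. arXiv:2512.20922.

Tang, L. L., Liu, A., Chen, Z., Schisterman, E. F., Zhang, B. and Miao, Z. (2012). Nonparametric ROC summary statistics for correlated diagnostic marker data. arXiv:1206.1818.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory of Probability and Its Applications* 20, 847–856.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, S. and Peng, H. (2023). Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints. arXiv:2302.14768.

Wu, Y. and Wang, X. (2011). Optimal weight in estimating and comparing areas under the receiver operating characteristic curve using longitudinal data. *Biometrical Journal* 53, 764–778.
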